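\documentclass[letterpaper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{times}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{prop}{Proposition}

\newcommand{\Ms}{$\mathrm{M}^3$}
\newcommand{\Pg}{P^{\mathrm{G}}}
\newcommand{\Pm}{P^{\mathrm{M}}}
\newcommand{\Pc}{P^{\mathrm{C}}}
\newcommand{\gc}{\gamma^{\mathrm{C}}}
\newcommand{\E}{\mathcal{E}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\ising}{\textsc{Ising}}

\title{A Direct Spectral Gap Bound for\\Discrete Sampling with Product Mixtures}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the Markov chain that combines Gibbs updates with global proposals from a mixture of product distributions.
The main theorem of Gotovos, Hassani, Krause, and Jegelka states that this chain has spectral gap $\Omega(\ln(n)/n)$ on a low-temperature Ising model, where the Gibbs sampler alone is exponentially slow.
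Their argument decomposes the state space and imports a deep result on mixing within each part.
We give a short, self-contained proof with an explicit constant, by completing a square on each edge of the hypercube and bounding a function of one integer.
We also show that the imported estimate fails by a logarithmic factor at this temperature, so the new proof closes a gap in the original one.
\end{abstract}

\section{INTRODUCTION}
Sampling is one of the basic tools for inference in discrete probabilistic models.
When a model has well-separated modes, however, a sampler that changes one variable at a time may need exponentially many steps to travel between them.
As a remedy, \citet{gotovos18} introduced the \Ms{} sampler, a Metropolis chain whose proposals come from a mixture of product distributions.
Their main theorem (Theorem 2 in their paper) concerns the Ising model on the complete graph with $n$ vertices at inverse temperature $\ln(n)$.
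It states that combining \Ms{} with the Gibbs sampler gives a spectral gap of $\Omega((2\ln(n)-1)/(2n))$.

Their proof splits the state space in two halves.
It controls movement between the halves by estimating the partition function, and movement within each half by citing \citet{ding09}.
A comparison argument and the decomposition theorem of \citet{jerrum04} then join the two bounds.
Most of the difficulty lies in the result of \citet{ding09}, which rests on a conductance analysis of the magnetization chain and a separate contraction argument for the remaining eigenfunctions.

In this paper, we dispense with all of these ingredients.
We attach to every state a single number, which adds the local drift at that state to the rate of jumping from it to the empty set.
The smallest of these numbers bounds the spectral gap from below, and it can be estimated by hand.
The only outside fact in the proof is the variational formula for the gap.

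\paragraph{Contributions.}
We obtain the following results.
\begin{itemize}
\item We give an elementary proof of the theorem of \citet{gotovos18}, with an explicit constant, for every $n \geq 10$, odd or even, and every weighting of the two samplers.
\item We show that the within-half estimate in the original proof is too strong by a factor of order at least $\ln(n)$. Our proof establishes that the theorem is nevertheless correct as stated.
\end{itemize}

\paragraph{Related work.}
Fast mixing of the Gibbs sampler within one phase of the mean-field Ising model was proved by \citet{levin10} and refined by \citet{ding09}.
Recently, \citet{bandeira26} gave a short proof of the corresponding spectral gap bounds using stochastic localization, and \citet{paliy26} combined localization with drift conditions to handle more general interactions.
These works do not treat the \Ms{} sampler, and their criteria yield gaps of order at most $1/n$.

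Our technique is the Lyapunov function method of \citet{bakry08}, whose discrete-time version is due to \citet{taghvaei20}; Lemma~\ref{lem:point} is a pointwise form of their argument.
Taking a negative power of the target density as the Lyapunov function is also a known idea \citep{bakry08}, which \citet{menz14} applied to diffusions at low temperature.
Obtaining drift from a local kernel and minorization from a global one appears in the work of \citet{samsonov21}.
What we add is the calculation showing that these ideas suffice for the present chain, logarithmic factor included.

\section{BACKGROUND}
Let $V = \{1,\ldots,n\}$, and let $\pi$ be a positive distribution on $\Omega := 2^V$.
We write $S \sim R$ when the symmetric difference of $S$ and $R$ has exactly one element.

\paragraph{Samplers.}
The Gibbs sampler $\Pg$ moves only between neighbors, whereas the \Ms{} sampler $\Pm$ draws proposals from a fixed positive distribution $q$ on $\Omega$.
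Their nonzero off-diagonal entries are
\begin{align}
  \Pg(S,R) &= \frac{1}{n}\,\frac{\pi(R)}{\pi(S)+\pi(R)}, && R \sim S, \label{eq:gibbs}\\
  \Pm(S,R) &= \min\left\{q(R),\ q(S)\frac{\pi(R)}{\pi(S)}\right\}, && R \neq S. \label{eq:m3}
\end{align}
For $0<\alpha<1$, the combined chain is $\Pc := \alpha\Pg + (1-\alpha)\Pm$.
All three chains are reversible with respect to $\pi$.

\paragraph{Spectral gap.}
The spectral gap of a reversible chain $P$ is $\gamma := 1-\lambda_2$, with $\lambda_2$ its second largest eigenvalue.
It satisfies the variational formula \citep[Chapter 13]{levin09book}
\begin{align} \label{eq:var}
  \gamma = \min_{f \text{ nonconstant}} \frac{\E_P(f)}{\Var_\pi(f)},
  \qquad
  \E_P(f) := \sum_{\{S,R\}} \pi(S)P(S,R)\,\big(f(S)-f(R)\big)^2,
\end{align}
where the sum runs over unordered pairs of distinct states.
We denote the gap of $\Pc$ by $\gc$.

\section{THE COMBINED CHAIN}
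Intuitively, the combined chain should mix quickly if, at every state, either the Gibbs sampler tends to move towards a mode, or the \Ms{} sampler has a fair chance of jumping to one fixed reference state.
We use $\emptyset$ as the reference state.
To measure the first effect, we take a function $h : \Omega \to (0,\infty)$ and define its \emph{drift} by
\begin{align} \label{eq:drift}
  W(S) := \sum_{R \sim S} \min\left\{1, \frac{\pi(R)}{\pi(S)}\right\}\left(1-\frac{h(R)}{h(S)}\right).
\end{align}
The two effects can then be added state by state.\footnote{The appendix contains complete proofs of the numbered statements.}

\begin{lemma} \label{lem:point}
  For any positive $\pi$, $q$, and $h$,
  \begin{align*}
    \gc \geq \frac{\min\{\alpha,1-\alpha\}}{2n}\ \min_{S \neq \emptyset}\big(W(S) + 2n\Pm(S,\emptyset)\big).
  \end{align*}
\end{lemma}

\subsection{APPLICATION: ISING MODEL ON THE COMPLETE GRAPH}
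Let $d_n := 2\ln(n)/n$ and $a := d_n(n-1)$.
The model and the two-component mixture of \citet{gotovos18} are
\begin{align*}
  \pi(S) = \frac{1}{Z}e^{-d_n|S|(n-|S|)},
  \qquad
  q(S) = \frac12\left(\frac{e^{-a|S|}}{(1+e^{-a})^n} + \frac{e^{a|S|}}{(1+e^{a})^n}\right), \tag{\ising}
\end{align*}
where $Z$ normalizes $\pi$. From now on we fix
\begin{align*}
  h := \pi^{-1/6}.
\end{align*}
Both terms in Lemma~\ref{lem:point} then depend on $S$ only through $k := \min\{|S|, n-|S|\}$, its distance to the nearer of the two modes $\emptyset$ and $V$.
We use the abbreviations
\begin{align*}
  j := n-2k-1, \qquad \delta := \frac{2\ln(n)}{3n}, \qquad \eta := 1-e^{-\delta}, \qquad \theta := e^{-\delta j/2} = n^{-j/(3n)}.
\end{align*}

\begin{lemma} \label{lem:local}
  On \ising{} with $n \geq 10$, every state with $k<n/2$ satisfies
  $W(S) \geq k\big((1-\theta)^2 + \eta\theta\big) - \frac14$.
\end{lemma}

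The term $(1-\theta)^2$ reflects the slope of $\ln\pi$, and $\eta\theta$ reflects its curvature.
The bound is weak when $k$ is small, and this is where the global moves help.

\begin{lemma} \label{lem:global}
  On \ising{} with $n \geq 10$, every $S \neq \emptyset$ satisfies
  $\Pm(S,\emptyset) \geq \frac16\, n^{-2k(k-1)/n}$.
\end{lemma}

These estimates give the main result.

\begin{theorem}[cf.\ Theorem 2 in \citealp{gotovos18}] \label{thm:main}
  Let $n \geq 10$ and $0<\alpha<1$. On \ising{}, the gap of the combined chain satisfies
  \begin{align*}
    \gc \ \geq\ \min\{\alpha,1-\alpha\}\,\frac{4\ln(n)-9}{72n}
        \ \geq\ \frac{\min\{\alpha,1-\alpha\}}{648}\cdot\frac{2\ln(n)-1}{2n}.
  \end{align*}
\end{theorem}

The proof checks that, at every state, some term contributes at least $\ln(n)/9$.
Near the modes it is the jump to $\emptyset$, at intermediate distances it is the slope, and around the bottleneck it is the curvature.

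The mixing time bound of \citet{gotovos18} follows as well.
A reversible chain with absolute spectral gap $\gamma_* > 0$ has total variation mixing time $t_{\mathrm{mix}}(\epsilon) \leq \lceil \gamma_*^{-1}\ln(1/(\epsilon\pi_{\min}))\rceil$, where $\pi_{\min} := \min_S \pi(S)$ \citep[Theorem 12.3]{levin09book}.
Since $\Pg$ is an average of orthogonal projections in $L^2(\pi)$, all eigenvalues of $\Pc$ are at least $\alpha-1$, so $\gamma_* \geq \min\{\gc,\alpha\}$.
Also, $Z \leq 2^n$ gives $\pi_{\min} \geq 2^{-n}n^{-n/2}$.
For fixed $\alpha$, we conclude that $t_{\mathrm{mix}}(\epsilon) = \mathcal{O}\big(n^2 + n\ln(1/\epsilon)/\ln(n)\big)$.

\section{REVISITING THE DECOMPOSITION}
We now explain why the original argument does not deliver the logarithmic factor; nothing here is needed for Theorem~\ref{thm:main}.
For odd $n$, let $\Pg_0$ be the Gibbs sampler restricted to $\Omega_0 := \{S : |S|<n/2\}$, with moves that leave $\Omega_0$ rejected.
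Corollary 2 of \citet{gotovos18} asserts that this chain has gap $\Theta((2\ln(n)-1)/n)$.
The following observation rules this out.

\begin{prop} \label{prop:rest}
  On \ising{} with odd $n \geq 3$, the spectral gap of $\Pg_0$ is at most $2/n$.
\end{prop}

The corollary was derived from Theorem 2 of \citet{ding09}, which gives a gap of order $(\beta-1)/n$ for the closely related censored dynamics at inverse temperature $\beta$.
Their analysis covers $\beta \to 1$ and fixed $\beta>1$, but not $\beta = \ln(n)$.
By Proposition~\ref{prop:rest}, a decomposition that counts only Gibbs moves inside each half cannot give more than order $1/n$.
Our proof gains the extra factor because it also uses \Ms{} moves in the vicinity of each mode.

\section{CONCLUSION}
We derived the spectral gap bound for the combined Gibbs and \Ms{} sampler from one pointwise inequality, without decomposing the chain, estimating the partition function, or using earlier mixing results for the Ising model.
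Since Lemma~\ref{lem:point} holds for arbitrary positive targets and proposals, it may also be useful for other models, in which mixing within a mode is not known in advance.

\begin{thebibliography}{11}
\small

\bibitem[Bakry et~al.(2008)]{bakry08}
D.~Bakry, F.~Barthe, P.~Cattiaux, and A.~Guillin.
A simple proof of the Poincar\'e inequality for a large class of probability measures including the log-concave case.
\emph{Electronic Communications in Probability}, 13:60--66, 2008.

\bibitem[Bandeira et~al.(2026)]{bandeira26}
A.~S. Bandeira, Y.~Chen, and A.~R\"odder.
Mixing of symmetry-aware Markov chains.
arXiv:2612.35953, 2026.

\bibitem[Ding et~al.(2009)]{ding09}
J.~Ding, E.~Lubetzky, and Y.~Peres.
Censored Glauber dynamics for the mean field Ising model.
\emph{Journal of Statistical Physics}, 2009. arXiv:0812.0633.

\bibitem[Gotovos et~al.(2018)]{gotovos18}
A.~Gotovos, H.~Hassani, A.~Krause, and S.~Jegelka.
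Discrete sampling using semigradient-based product mixtures.
In \emph{Uncertainty in Artificial Intelligence}, 2018. arXiv:1807.01808.

\bibitem[Jerrum et~al.(2004)]{jerrum04}
M.~Jerrum, J.-B. Son, P.~Tetali, and E.~Vigoda.
Elementary bounds on Poincar\'e and log-Sobolev constants for decomposable Markov chains.
\emph{Annals of Applied Probability}, 2004.

\bibitem[Levin et~al.(2009)]{levin09book}
D.~A. Levin, Y.~Peres, and E.~L. Wilmer.
\emph{Markov Chains and Mixing Times}.
American Mathematical Society, 2009.

\bibitem[Levin et~al.(2010)]{levin10}
D.~A. Levin, M.~J. Luczak, and Y.~Peres.
Glauber dynamics for the mean-field Ising model: cut-off, critical power law, and metastability.
\emph{Probability Theory and Related Fields}, 2010.

\bibitem[Menz and Schlichting(2014)]{menz14}
G.~Menz and A.~Schlichting.
Poincar\'e and logarithmic Sobolev inequalities by decomposition of the energy landscape.
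\emph{Annals of Probability}, 2014.

\bibitem[Paliy and Sohn(2026)]{paliy26}
V.~Paliy and Y.~Sohn.
Rapid mixing within a phase for Ising models.
arXiv:2610.23777, 2026.

\bibitem[Samsonov et~al.(2021)]{samsonov21}
S.~Samsonov, E.~Lagutin, M.~Gabri\'e, A.~Durmus, A.~Naumov, and E.~Moulines.
Local-global MCMC kernels: the best of both worlds.
arXiv:2111.02702, 2021.

\bibitem[Taghvaei and Mehta(2020)]{taghvaei20}
A.~Taghvaei and P.~G. Mehta.
On the Lyapunov Foster criterion and Poincar\'e inequality for reversible Markov chains.
arXiv:2005.08145, 2020.

\end{thebibliography}

\appendix

\section{Proof of Lemma~\ref{lem:point}}
\begin{proof}
Adding a constant to $f$ does not change the ratio in \eqref{eq:var}, so assume $f(\emptyset)=0$.
Keeping only the pairs that contain $\emptyset$, we get
\begin{align*}
  \E_{\Pm}(f) \geq \sum_{S \neq \emptyset} \pi(S) f(S)^2\,\Pm(S,\emptyset).
\end{align*}
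For $S \sim R$, equation \eqref{eq:gibbs} gives $\pi(S)\Pg(S,R) \geq \min\{\pi(S),\pi(R)\}/(2n)$.
Moreover, with $r = h(R)/h(S)$,
\begin{align*}
  \big(f(S)-f(R)\big)^2 \geq (1-r)f(S)^2 + (1-1/r)f(R)^2,
\end{align*}
because the two sides differ by $(rf(S)-f(R))^2/r$.
Applying these two bounds in turn and summing over the edges yields
\begin{align*}
  \E_{\Pg}(f) \geq \frac{1}{2n}\sum_{S \neq \emptyset} \pi(S) f(S)^2\, W(S).
\end{align*}
The claim follows from \eqref{eq:var}, since $\E_{\Pc} \geq \min\{\alpha,1-\alpha\}(\E_{\Pg}+\E_{\Pm})$ and $\Var_\pi(f) \leq \sum_{S \neq \emptyset}\pi(S)f(S)^2$.
(If the minimum in the lemma is negative, there is nothing to prove.)
\end{proof}

\section{Proofs for the Ising Model}

\subsection{Bound on Gibbs moves}
\begin{proof}[Proof of Lemma~\ref{lem:local}]
Complementation preserves $\pi$ and $W$, so assume $|S| = k < n/2$.
Then $0 \leq j \leq n-1$ and $0 < \theta \leq 1$.
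Removing an element lowers $|S|(n-|S|)$ by $j+2$, which increases $\pi$ and multiplies $h$ by $\theta(1-\eta)$.
Adding an element raises $|S|(n-|S|)$ by $j$, which multiplies $\pi$ by $\theta^6$ and $h$ by $1/\theta$.
Therefore,
\begin{align} \label{eq:wexact}
  W(S) = k(1-\theta+\eta\theta) - (n-k)\,\theta^5(1-\theta).
\end{align}
The function $g(x) := \ln\frac{n+1+x}{n+1-x}$ is convex on $[0,n-1]$, with $g(0)=0$ and $g(n-1)=\ln(n)$.
It lies below its chord, so
\begin{align*}
  \frac{n-k}{k+1} = e^{g(j)} \leq n^{j/(n-1)} \leq n^{4j/(3n)} = \theta^{-4}.
\end{align*}
Inserting this in \eqref{eq:wexact} gives
\begin{align*}
  W(S) \geq k(1-\theta+\eta\theta) - (k+1)\theta(1-\theta)
       = k\big((1-\theta)^2+\eta\theta\big) - \theta(1-\theta),
\end{align*}
and $\theta(1-\theta) \leq 1/4$.
\end{proof}

\subsection{Bound on \Ms{} moves}
\begin{proof}[Proof of Lemma~\ref{lem:global}]
Since $e^{-a} \leq 1/n$, we have $(1+e^{-a})^n \leq 3$. Hence, for every state,
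\begin{align*}
  q(S) = \frac{e^{-ak}+e^{-a(n-k)}}{2(1+e^{-a})^n} \geq \frac16\, e^{-d_n k(n-1)}.
\end{align*}
In particular, $q(\emptyset) \geq 1/6$.
As $\pi(\emptyset)/\pi(S) = e^{d_n k(n-k)}$, both entries of the minimum in \eqref{eq:m3} with $R = \emptyset$ are at least $\frac16 e^{-d_n k(k-1)} = \frac16 n^{-2k(k-1)/n}$.
\end{proof}

\subsection{Bound on the combined chain}
\begin{proof}[Proof of Theorem~\ref{thm:main}]
The second inequality of the theorem is equivalent to $\ln(n) \geq 2.3$, which holds for $n \geq 10$.
For the first, by Lemma~\ref{lem:point} it suffices to show that
\begin{align*}
  W(S) + 2n\Pm(S,\emptyset) \geq \frac{\ln(n)}{9} - \frac14 \qquad\text{for all } S \neq \emptyset.
\end{align*}
Note that $\delta \leq 1/6$.
If $k = n/2$, then each of the $n$ Gibbs moves increases $\pi$ and multiplies $h$ by $e^{-\delta/2}$, so $W(S) = n(1-e^{-\delta/2}) \geq n\delta/4 = \ln(n)/6$.
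If $k<n/2$, then by Lemma~\ref{lem:local} we only need one of the two nonnegative numbers $2n\Pm(S,\emptyset)$ and $k((1-\theta)^2+\eta\theta)$ to be at least $\ln(n)/9$.

\medskip\noindent\textbf{Near the modes: $k \leq \ln(n)$.}
We have $3k(k-1) \leq e^k \leq n$.
(The first inequality holds for $k = 0,1,2,3$, after which its left side at most doubles at each step.)
By Lemma~\ref{lem:global},
\begin{align*}
  2n\Pm(S,\emptyset) \geq \frac{n^{1/3}}{3} \geq \frac{\ln(n)}{9}.
\end{align*}

\noindent\textbf{On the slope: $\ln(n) < k < n/5$.}
Here $k \geq 3$, so $n > 15$, and $j > 3n/5-1 \geq n/2$.
Thus $\theta \leq 15^{-1/6} < 2/3$, and
\begin{align*}
  k(1-\theta)^2 \geq \frac{\ln(n)}{9}.
\end{align*}

\noindent\textbf{Around the bottleneck: $n/5 \leq k < n/2$.}
Completing the square, and using $\delta-\delta^2/2 \leq \eta \leq \delta \leq 1/6$, we get
\begin{align*}
  (1-\theta)^2+\eta\theta = \left(1-\theta-\frac{\eta}{2}\right)^2 + \eta-\frac{\eta^2}{4}
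  \geq \delta-\frac{3\delta^2}{4} \geq \frac{7\delta}{8}.
\end{align*}
Multiplying by $k \geq n/5$ gives at least $7\ln(n)/60 \geq \ln(n)/9$.
\end{proof}

\section{Proof of Proposition~\ref{prop:rest}}
\begin{proof}
The chain $\Pg_0$ is reversible with respect to $\pi_0 := \pi(\,\cdot \mid \Omega_0)$.
Let $f$ be the indicator of the event $1 \in S$, and let $p$ be the probability of this event under $\pi_0$.
By symmetry, $p = \mathbb{E}_{\pi_0}|S|/n \in (0,1/2)$, so $\Var_{\pi_0}(f) = p(1-p) \geq p/2$.
On the other hand,
\begin{align*}
  \E_{\Pg_0}(f) = \sum_{S \in \Omega_0:\, 1 \in S} \pi_0(S)\,\Pg(S, S\setminus\{1\}) \leq \frac{p}{n}.
\end{align*}
The variational formula \eqref{eq:var}, applied with $\pi_0$, bounds the gap by $2/n$.
\end{proof}

\end{document}
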